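# Lookahead Schedules: $N$ steps forward, $\log N$ steps back

Claude

*Autonomous unpublished manuscript*

## Abstract

Many solvers for games and constrained problems repeat one firmly nonexpansive map, and oscillation limits their residual to order $N^{-1/2}$ after $N$ steps. The standard methods that reach the optimal order $1/N$ correct every step. Lookahead leaves its inner optimizer alone, apart from an occasional step back. We ask how many steps back acceleration requires, and show that the answer is $\Theta(\log N)$. A random schedule with $\log_2 N$ steps back, drawn without looking at the problem, attains residual $O(1/N)$ for every firmly nonexpansive inner optimizer. No schedule, even an adaptive one, can do so with fewer than $\frac12\log_2N-O(1)$. We also find the exact order of the best rate with a constant synchronization period, which is $N^{-3/4}(\log N)^{1/4}$.

## 1 Introduction

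The proximal point method, ADMM and the primal-dual hybrid gradient method can each be written as the iteration of a firmly nonexpansive map $T$. Their iterates may spiral around the solution, and the worst-case residual $\|x-Tx\|$ after $N$ steps has order $N^{-1/2}$ [2]. There are two standard remedies: (1) anchoring, which corrects every iterate and attains the optimal order $1/N$ [3–6], and (2) restarting from an average of the iterates, which is effective under an error bound [8].

The Lookahead optimizer of Zhang, Lucas, Hinton and Ba [1] interferes much less. It lets an inner optimizer take $k$ steps, and then moves part of the way back to where those steps began. Its authors found, on quadratics, that this helps when the inner optimizer oscillates. Since the step back is Lookahead's only action, it is natural to treat it as a resource. *What is one step back worth, and how many are needed to make the inner optimizer optimal?*

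We answer this for nonlinear inner optimizers. One step back improves the worst-case residual by at most a factor $2$. A suitable schedule gains a factor $\sqrt2$ per step back until it reaches the optimal rate. The period must vary for this to happen, as the table shows. Every entry is tight in order.

| Method | Residual after $N$ steps | Time scale of linear convergence, condition number $\kappa$ |
|---|---|---|
| Inner optimizer alone (known) | $N^{-1/2}$ | $\kappa^2$ |
| Lookahead, best constant $k$ and $\alpha$ | $N^{-3/4}(\log N)^{1/4}$ (best iterate) | $\kappa^{4/3}$ |
| Lookahead, random periods | $N^{-1}$, with $\Theta(\log N)$ steps back | $\kappa$ |

## 2 Method

Let $T$ denote one step of the inner optimizer. A *schedule* is a sequence of periods $k_t$ and slow step sizes $\alpha_t\in[0,1]$. Round $t$ computes fast weights $\theta_{t,i}$ and new slow weights $\phi_{t+1}$:

$$\theta_{t,i}=T^i\phi_t\quad(0\le i\le k_t),\qquad \phi_{t+1}=\phi_t+\alpha_t(\theta_{t,k_t}-\phi_t).$$

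Each evaluation of $T$ is a *step forward*. Each round with $\alpha_t<1$ ends in a *step back*. A round with $\alpha_t=1$ only copies the fast weights and does not disturb the inner optimizer.

> **Algorithm 1: Lookahead with shrinking random periods**
>
> **Require:** initial weights $\phi$, inner optimizer $T$, integers $m\ge0$ and $\ell\ge1$.
>
> 1. Set $B=2^{m/2}\ell$, $\ s_t=2^{m-t+1}\ell^2$ and $P_t=\lceil12B\,2^{-t/6}\rceil$.
> 2. For $t=1,\dots,m$, independently draw $n_t$ uniformly from $\{0,\dots,P_t-1\}$ and $k_t\sim|\mathrm{Binomial}(2s_t,\frac12)-s_t|$. Redraw all of them until $\sum_t(n_t+k_t)\le104B$.
> 3. For $t=1,\dots,m$, set $\phi\leftarrow T^{n_t}\phi$, and then $\phi\leftarrow\frac12(\phi+T^{k_t}\phi)$.
> 4. **Return** $T^{\ell^2}\phi$.

**Choice of periods.** We measure progress by the mean squared distance that the inner optimizer would travel in a random number of steps. That number is the absolute value of a symmetric random walk. For linear $T$, a step back bounds this quantity by half of its previous value for a walk of twice the variance. This is why $s_t$ halves at each stage.

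**Choice of waiting times.** A nonlinear map does not commute with taking midpoints. The discrepancy is controlled by how much the map shrinks the distance between the two endpoints. That distance is nonincreasing along the trajectory, so after a random wait $n_t$ it is unlikely to be shrinking quickly. The waits grow relative to the periods, which makes the errors summable. They shrink in absolute terms, which makes their cost summable too.

**Computational complexity.** Algorithm 1 takes at most $104B+\ell^2$ steps forward and $m$ steps back. Like the original method, it stores one extra copy of the weights.

## 3 Convergence Analysis

**Model definition.** The map $T$ acts on a real Hilbert space and has residual $r(x)=x-Tx$. We assume that it is firmly nonexpansive:

$$\|Tx-Ty\|^2+\|r(x)-r(y)\|^2\le\|x-y\|^2\quad\text{for all }x,y.\tag{1}$$

We also assume that $T$ has a fixed point. Let $d(x)$ be the distance from $x$ to the set of fixed points. Let $\phi^*$ be the fixed point nearest to $\phi_0$, and put $R=d(\phi_0)$. All iterates remain in the closed ball of radius $R$ around $\phi^*$.

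### 3.1 The number of steps back

**Proposition 1 (Logarithmically many steps back suffice).** *Let $N\ge105^2$, $0\le m\le\log_2N$ and $\ell=\lfloor\sqrt N/105\rfloor$. Algorithm 1 takes at most $N$ steps forward and $m$ steps back. For every $T$ in the model, its output $\hat\phi$ satisfies*

$$\big(\mathbb E\|r(\hat\phi)\|^2\big)^{1/2}\le\frac{CR}{\sqrt{2^mN}},$$

*where $C$ is an absolute constant. For $m=\lfloor\log_2N\rfloor$ the bound is at most $\sqrt2\,CR/N$.*

**Proposition 2 (Logarithmically many steps back are necessary).** *For every $N\ge1$ there are a linear $T$ in the model and a starting point with $R>0$ such that, for every $m$ and every schedule, any iterate $x$ reached with at most $N$ steps forward and $m$ steps back satisfies*

$$\|r(x)\|\ge\frac{R}{9\cdot2^m\sqrt N}.$$

*There is another instance on which $\|r(x)\|\ge R/(5N)$ regardless of $m$.*

**Remarks.** A guarantee of $O(R/N)$ therefore requires $m\ge\frac12\log_2N-O(1)$. The instances in Proposition 2 do not depend on the schedule. The bounds thus cover random and adaptive rules, including the clipped optimal step size of [1]. For linear maps the coefficient $\frac12$ is exact (Appendix C.3). For nonlinear maps we locate it only between $\frac12$ and $1$. The proofs are in Appendices A and C.1.

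### 3.2 Constant synchronization period

We next consider Lookahead as originally proposed, with fixed $k$ and $\alpha$. Let

$$G_t=\sum_{i=0}^{k-1}\|r(\theta_{t,i})\|^2$$

be the sum of the squared lengths of the fast steps in round $t$. Without Lookahead, the squared step lengths after any given time can add up to nearly $R^2$.

**Proposition 3 (Oscillation reduction).** *Let $k\ge1$, $\frac12\le\alpha<1$ and $q=1-2\alpha/(k+1)$. For every $T$ in the model and every $t\ge0$,*

$$\sum_{u\ge t}G_u\le\frac{1+4(1-\alpha)k\,q^t}{\alpha+\alpha(1-\alpha)k}\,R^2.$$

*For each $t$, there are instances on which the sum is arbitrarily close to $R^2/(\alpha+\alpha(1-\alpha)k)$.*

With $\alpha=\frac12$, the worst case therefore tends to exactly $4R^2/(k+2)$ as $t$ grows. This is a deterministic, nonlinear counterpart of the variance reduction in [1]. The transient lasts about $k^2\log k$ steps, which limits how large $k$ can usefully be.

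**Proposition 4 (Best constant period).** *There are absolute constants $c,C'>0$ such that the following hold for all sufficiently large $N$.*

*(a) Take $\alpha=\frac12$ and $k=\lfloor\frac12\sqrt{N/\log N}\rfloor$. For every $T$ in the model, the smallest residual in the first $N$ steps is at most $C'RN^{-3/4}(\log N)^{1/4}$.*

*(b) For every $k\ge1$ and $\alpha\in[0,1]$, there is a planar instance on which every residual in the first $N$ steps is at least $cRN^{-3/4}(\log N)^{1/4}$.*

**Remarks.** The best iterate is easy to identify, because its residual is the length of the next fast step. The proof of (a) also bounds the root mean square residual over the second half of the run. Part (b) combines two obstacles. A short period barely affects slow rotations, and a long period misses any rotation that completes whole turns within one round. The proofs are in Appendices B and C.2.

### 3.3 Linear convergence

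We say that the instance has *condition number* at most $\kappa\ge1$ if the error bound $d(x)\le\kappa\|r(x)\|$ holds whenever $\|x-\phi^*\|\le R$.

**Proposition 5 (Constant and random periods).** *Suppose the condition number is at most $\kappa$, and take $\alpha=\frac12$.*

*(a) If $k=\lceil\kappa^{2/3}\rceil$, then $d(\phi_t)^2\le(2k+1)\big(1-\frac1{10k}\big)^tR^2$.*

*(b) If each step forward is followed by a step back independently with probability $1/\kappa$, then $\mathbb E\,d(\phi_t)^2\le\big(1-\frac1{47}\big)^tR^2$.*

*Conversely, let $\kappa\ge47$.*

*(c) For every constant $k$ and $\alpha\in[0,1]$, some instance of condition number at most $\kappa$ has $d(x)\ge R\exp(-160n/\kappa^{4/3})$ after $n$ steps, for all $n$. On another such instance, no schedule halves the distance within $\kappa/2$ steps.*

Randomizing the period alone thus improves the time scale from $\kappa^{4/3}$ to $\kappa$ steps. The proofs are in Appendices C.2 and D.

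## 4 Related work

Chavdarova et al. [10] brought Lookahead to games. They and Ha and Kim [11] analyzed it locally and on bilinear problems. The closest global analysis is that of Pethick et al. [12], who view Lookahead as a Krasnosel'skiĭ–Mann iteration. That view gives the distance inequality (7) below and controls $\|\phi_t-T^k\phi_t\|$. This displacement can be small while the fast weights go around a loop, and Lemma 4 supplies the missing control of the loop. Sanyal et al. [13] choose $k$ from the dominant frequency and report a constant-factor improvement in the gap of the averaged iterate. We know of no earlier result in which Lookahead improves the exponent $\frac12$ for general firmly nonexpansive maps.

The order $1/N$ is attained by Halpern's iteration [3, 4] and by the accelerated proximal point method [5]. Park and Ryu [6] proved exact optimality, and Yoon and Grimmer [7] study the family of exactly optimal methods. These methods have far better constants than Algorithm 1, but they correct all $N$ iterates where it corrects $\log_2N$. Under error bounds, the time scale $\kappa$ is known for restarted averaging [8] and restarted anchoring [9]. The new content of Proposition 5 is the separation between constant and random periods. Bilinear games are the usual source of lower bounds for stationary methods, as in Golowich et al. [14].

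Several of our tools are classical. The midpoint estimate (4) is a case of Zarantonello's inequality [15]. Its use along trajectories that become nearly isometric comes from nonlinear ergodic theory, which began with Baillon [16]. Comparing a trajectory with a resolvent point, as in Appendix D, follows Brezis [17]. Randomizing the length of a run to avoid resonance is familiar from Hamiltonian Monte Carlo [18].

## 5 Conclusion

Lookahead can give any firmly nonexpansive inner optimizer the optimal order of convergence, and $\Theta(\log N)$ steps back are necessary and sufficient. A constant period reaches the exponent $\frac34$ and no further. These are worst-case results for deterministic inner optimizers, and the constant in Proposition 1 is large and unoptimized. We leave open the coefficient of $\log_2N$ for nonlinear maps, and whether a deterministic schedule can match Algorithm 1.

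## A Shrinking random periods

Throughout the appendices we use the identity

$$\|(1-\alpha)u+\alpha v\|^2=(1-\alpha)\|u\|^2+\alpha\|v\|^2-\alpha(1-\alpha)\|u-v\|^2\tag{2}$$

and the iterated form of (1),

$$\|T^jx-T^jy\|^2\le\|x-y\|^2-\sum_{i<j}\|r(T^ix)-r(T^iy)\|^2.\tag{3}$$

For an integer $s\ge1$, let $Z_s=\mathrm{Binomial}(2s,\frac12)-s$ and $p_s(l)=\Pr(Z_s=l)$. The variable $Z_s$ is symmetric with variance $s/2$, and $Z_{2s}$ is distributed as the sum of two independent copies of it. Our measure of progress is

$$D_s(x)=\mathbb E\,\|T^{|Z_s|}x-x\|^2.$$

**Lemma 1.** *For every $l$, $p_s(l)\le\sqrt2\,p_{2s}(l)$. If $l^2\le s/2$, then $p_s(l)\ge1/(4\sqrt s)$.*

*Proof.* Since $p_{s+1}(0)/p_s(0)=(2s+1)/(2s+2)$, the sequence $\sqrt s\,p_s(0)$ is increasing. Hence $p_s(0)\ge1/(2\sqrt s)$ and $p_s(0)\le\sqrt2\,p_{2s}(0)$. For $0\le l\le s$,

$$\frac{p_s(l+1)}{p_s(l)}=1-\frac{2l+1}{s+l+1}.$$

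This ratio increases with $s$, which gives the first claim. Multiplying the ratios gives $p_s(l)\ge(1-l^2/s)\,p_s(0)$, and the second claim follows. ∎

**Lemma 2 (One step back).** *Let $n$ be uniform on $\{0,\dots,P-1\}$, let $k\sim|Z_s|$ be independent of $n$, and set $y=\frac12(T^nx+T^{n+k}x)$. Then*

$$\big(\mathbb E\,D_s(y)\big)^{1/2}\le\Bigg(1+\sqrt{\frac{\sqrt s}{2P}}\Bigg)\Big(\frac{D_{2s}(x)}2\Big)^{1/2}.$$

*Proof.* Write $x_i=T^ix$ and $a(l,i)=\|x_{i+l}-x_i\|^2$. This quantity is nonincreasing in $i$. Draw $j\sim|Z_s|$ independently, so that $\mathbb E\,D_s(y)=\mathbb E\|T^jy-y\|^2$. We compare both $y$ and $T^jy$ with

$$\bar y=\tfrac12(x_{n+j}+x_{n+k+j}).$$

First,

$$2(\bar y-y)=(x_{n+j+k}-x_n)+(x_{n+j}-x_{n+k}).$$

Exchanging $j$ and $k$ preserves the first bracket and negates the second, so their inner product has mean zero. Therefore

$$4\,\mathbb E\|\bar y-y\|^2\le\mathbb E\big[a(j+k,0)+a(|j-k|,0)\big]=2D_{2s}(x).$$

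The equality holds because $Z_{2s}$ has the law of $\pm j\pm k$ with independent uniform signs.

Second, $T^jy$ lies within distance $\frac12\sqrt{a(k,n)}$ of both $x_{n+j}$ and $x_{n+k+j}$. By (2),

$$\|T^jy-\bar y\|^2\le\tfrac14\big(a(k,n)-a(k,n+j)\big).\tag{4}$$

These differences telescope in $n$:

$$\sum_{n<P}\big(a(k,n)-a(k,n+j)\big)=\sum_{n<j}\big(a(k,n)-a(k,n+P)\big)\le j\,a(k,0).$$

We have $\mathbb Ej\le\sqrt{s/2}$, and Lemma 1 gives $D_s\le\sqrt2D_{2s}$. Thus

$$\mathbb E\|T^jy-\bar y\|^2\le\frac{\mathbb Ej}{4P}D_s(x)\le\frac{\sqrt s}{4P}D_{2s}(x).$$

Minkowski's inequality combines the two estimates. ∎

**Lemma 3 (Final run).** *If $s=2\ell^2$, then $\|r(T^{\ell^2}x)\|\le7\sqrt{D_s(x)}/\ell$.*

*Proof.* Put $x_i=T^ix$, $r_i=r(x_i)$ and $A_j=\|x_j-x_0\|^2$. By (3), $\sum_{i\ge0}\|r_i-r_{i+l}\|^2\le A_l$. Consider the identity

$$j\,r_i=(x_i-x_{i+j})+\sum_{l=0}^{j-1}(r_i-r_{i+l}),$$

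and take root mean square norms over $0\le i<\ell^2$. Since $\|r_i\|$ is nonincreasing,

$$j\|r_{\ell^2}\|\le\sqrt{A_j}+\frac1\ell\sum_{l<j}\sqrt{A_l}.$$

Summing over $1\le j\le\ell$ gives $\frac12\ell^2\|r_{\ell^2}\|\le2\sum_{j=1}^\ell\sqrt{A_j}$. For these $j$, Lemma 1 gives $\Pr(|Z_s|=j)\ge1/(3\ell)$, so $\sum_{j=1}^\ell A_j\le3\ell D_s(x)$. The Cauchy–Schwarz inequality now proves the claim with constant $4\sqrt3<7$. ∎

**Proof of Proposition 1.** First omit the redrawing in line 2. Let $\phi^{(t)}$ be the weights after stage $t$ of line 3, and put $e_t=(\mathbb E\,D_{s_t}(\phi^{(t)}))^{1/2}$. Then $e_0\le2R$. Since $s_{t-1}=2s_t$ and $\sqrt{s_t}/(2P_t)\le2^{-t/3}/16$, applying Lemma 2 conditionally on $\phi^{(t-1)}$ gives

$$e_t\le\big(1+\tfrac14\,2^{-t/6}\big)\frac{e_{t-1}}{\sqrt2}.$$

As $\sum_{t\ge1}2^{-t/6}<8.17$, the product of the brackets is less than $8$. Hence $e_m\le16R\,2^{-m/2}$. By Lemma 3, the root mean square residual of the output is at most $112R/B$.

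The expected length of line 3 satisfies

$$\mathbb E\sum_t(n_t+k_t)\le B\sum_{t\ge1}\big(6\cdot2^{-t/6}+2^{-t/2}\big)\le52B.$$

By Markov's inequality, a draw is accepted with probability at least $\frac12$. Conditioning on acceptance at most doubles the mean square, so the bound becomes $160R/B$.

Finally, $B\le N/105$ and $\ell^2\le N/105^2$, so $104B+\ell^2\le N$. Also $B\ge\sqrt{2^mN}/210$. The proposition holds with $C=160\cdot210$. ∎

## B Constant period analysis

We measure the size of the inner loop and its net displacement by

$$V_t=\sum_{j=0}^k\|\theta_{t,j}-\phi_t\|^2,\qquad S_t=\|\theta_{t,k}-\phi_t\|^2.$$

The Cauchy–Schwarz inequality gives $V_t\le\frac12k(k+1)G_t$. Also $V_0\le4kR^2$.

**Lemma 4 (Size of the inner loop).** *For $\frac12\le\alpha<1$,*

$$V_{t+1}\le V_t-\alpha(kG_t-S_t).$$

*Proof.* Write $x_j=\theta_{t,j}$ and $y_j=\theta_{t+1,j}$. Put $r_j=r(x_j)$, $r'_j=r(y_j)$, $w_j=x_j-x_0$ and $w'_j=y_j-y_0$. Define

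$$W=\sum_{j=0}^k\|x_k-x_j\|^2,\qquad\Pi=\sum_{0\le i<l<k}\|r_i-r_l\|^2=kG_t-S_t.$$

Apply (3) to the pair $x_0,x_j$ for $k-j$ steps and sum over $j$. This gives

$$W\le V_t-\Pi.\tag{5}$$

Next we compare the new loop with the old one in two ways. For $0\le j\le k$, inequality (3) gives

$$\begin{aligned}\|y_j-x_j\|^2&\le\|y_0-x_0\|^2-\sum_{i<j}\|r'_i-r_i\|^2,\\ \|y_j-x_k\|^2&\le\|y_0-x_{k-j}\|^2-\sum_{i<j}\|r'_i-r_{k-j+i}\|^2.\end{aligned}$$

Add these with weights $1-\alpha$ and $\alpha$. Since $y_0=(1-\alpha)x_0+\alpha x_k$, identity (2) handles the three groups of terms:

$$\begin{aligned}(1-\alpha)\|y_j-x_j\|^2+\alpha\|y_j-x_k\|^2&=\|w'_j-(1-\alpha)w_j\|^2+\alpha(1-\alpha)\|x_k-x_j\|^2,\\ (1-\alpha)\|y_0-x_0\|^2+\alpha\|y_0-x_{k-j}\|^2&=\alpha(1-\alpha)\|w_{k-j}\|^2+\alpha^2\|x_k-x_{k-j}\|^2,\\ (1-\alpha)\|r'_i-r_i\|^2+\alpha\|r'_i-r_{k-j+i}\|^2&\ge\alpha(1-\alpha)\|r_i-r_{k-j+i}\|^2.\end{aligned}$$

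As $0\le i<j\le k$ vary, the pair $(i,k-j+i)$ runs once through all $(i,l)$ with $0\le i\le l<k$. Summing over $j$ therefore gives

$$\sum_j\|w'_j-(1-\alpha)w_j\|^2\le\alpha(1-\alpha)(V_t-\Pi)+\alpha(2\alpha-1)W\le\alpha^2(V_t-\Pi).\tag{6}$$

The last step uses (5) and $\alpha\ge\frac12$. By (6), we can write $w'_j=(1-\alpha)w_j+\alpha v_j$ with $\sum_j\|v_j\|^2\le V_t-\Pi$. Convexity of the squared norm gives $V_{t+1}\le V_t-\alpha\Pi$. ∎

**Proof of Proposition 3.** Put $d_t=d(\phi_t)$. Applying (2) and (3) with the fixed point nearest to $\phi_t$ gives

$$d_{t+1}^2\le d_t^2-\alpha G_t-\alpha(1-\alpha)S_t.\tag{7}$$

Let $H_t=d_t^2+(1-\alpha)V_t$. When we combine (7) with Lemma 4, the terms in $S_t$ cancel:

$$H_{t+1}\le H_t-\big(\alpha+\alpha(1-\alpha)k\big)G_t.\tag{8}$$

Lemma 4 and the bound $V_t\le\frac12k(k+1)G_t$ also give $V_{t+1}\le qV_t+\alpha S_t$. By (7), $\alpha(1-\alpha)\sum_{u<t}S_u\le R^2-d_t^2$. Consequently,

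$$H_t\le R^2+(1-\alpha)q^tV_0\le\big(1+4(1-\alpha)kq^t\big)R^2.$$

Summing (8) from $t$ onward proves the upper bound.

For sharpness, let $T$ be multiplication by $e^{\mathrm i\omega}\cos\omega$ on $\mathbb C$, with $\omega>0$ small. Then (1) and (7) are equalities, and $d_u\to0$ as $u\to\infty$. The ratio $S_u/G_u$ does not depend on $u$. As $\omega\to0$ with $t$ fixed, this ratio tends to $k$ and $d_t$ tends to $R$. Summing (7) gives the stated limit. ∎

**Proof of Proposition 4(a).** Let $M=\lfloor N/k\rfloor$ and $t=\lfloor M/2\rfloor$. For large $N$ we have $t/(k+1)\ge\log N$, so $2kq^t\le1$. By Proposition 3, the squared residuals in rounds $t,\dots,M-1$ add up to at most $8R^2/k$. These rounds contain at least $N/3$ steps, so their mean squared residual is at most $24R^2/(kN)$. ∎

## C Lower bounds

For $0<\omega\le1$, put $z=z(\omega)=e^{\mathrm i\omega}\cos\omega$. Then $|1-z|=\sin\omega$, so multiplication by $z$ satisfies (1). It is a proximal point step on a planar bilinear game, with condition number $1/\sin\omega$. We start from $\phi_0=1$, so $R=1$. On $[0,1]$ we use the bounds $\sin\omega\ge\frac45\omega$ and $\cos\omega\ge e^{-\omega^2}$.

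A round multiplies the weights by $1-\alpha+\alpha z^k$. Projecting this number onto the direction $e^{\mathrm ik\omega/2}$ shows that

$$|1-\alpha+\alpha z^k|\ge(1-\alpha+\alpha\cos^k\omega)\,|\cos(k\omega/2)|\ge\cos^k\omega\,|\cos(k\omega/2)|.$$

When $\alpha=1$, the modulus is exactly $\cos^k\omega$. Hence any iterate $x$ reached after $n$ steps forward satisfies

$$|x|\ge e^{-n\omega^2}\prod_t|\cos(k_t\omega/2)|,\tag{9}$$

where the product runs only over the steps back taken so far.

### C.1 Arbitrary schedules

**Lemma 5.** *If $u$ has density $3(1-u)^2$ on $[0,1]$, then $\mathbb E\log|\cos(bu/2)|\ge-\log2$ for every $b\ge0$.*

*Proof.* The case $b=0$ is trivial. For $a>0$, direct integration gives

$$\chi(a):=\mathbb E\cos(au)=\frac{6(a-\sin a)}{a^3}\ge0,\qquad\chi'(a)=-\frac{6(2+\cos a)}{a^4}\Big(a-\frac{3\sin a}{2+\cos a}\Big).$$

The last bracket vanishes at $0$ and has derivative $(1-\cos a)^2/(2+\cos a)^2\ge0$. So $\chi$ is nonincreasing.

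The Fourier series $\log|2\cos(v/2)|=\sum_{n\ge1}(-1)^{n+1}\cos(nv)/n$ converges in $L^2$ on bounded intervals. We may therefore integrate it term by term:

$$\mathbb E\log|2\cos(bu/2)|=\sum_{n\ge1}(-1)^{n+1}\frac{\chi(nb)}n.$$

This alternating series has terms of nonincreasing size and starts with a nonnegative term, so its sum is nonnegative. ∎

**Proof of Proposition 2.** Take the complex-valued functions in $L^2([0,1],3(1-u)^2du)$, viewed as a real Hilbert space. Let $T$ be multiplication by $z(u/\sqrt N)$, and let $\phi_0\equiv1$. The only fixed point is $0$, so $R=1$.

Inequality (9) holds pointwise with $\omega=u/\sqrt N$. Jensen's inequality and Lemma 5 give

$$\log\|r(x)\|\ge\mathbb E\log|r(x)(u)|\ge\log\frac4{5\sqrt N}+\mathbb E\log u-\mathbb Eu^2-m\log2.$$

Here $\mathbb E\log u=-\frac{11}6$ and $\mathbb Eu^2=\frac1{10}$. Since $\frac45e^{-29/15}>\frac19$, the first claim follows.

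For the second claim, note that $\sum_tk_t^2\le n^2$. In the planar instance, (9) therefore implies

$$|x|\ge\exp(-n\omega^2-n^2\omega^2/4)\qquad\text{whenever }n\omega\le1.\tag{10}$$

With $\omega=1/N$, the residual is at least $\frac45e^{-5/4}/N>1/(5N)$. ∎

### C.2 Constant periods

Fix $k$ and $\alpha$, and let $h\ge13$ and $0<\omega_0\le1/h$. We choose a planar instance in one of two ways.

- If $k\le h$, take $\omega=\omega_0$. There are at most $n/k$ steps back, so (9) gives $|x|\ge\exp(-n(1+k/4)\omega_0^2)\ge\exp(-nh\omega_0^2)$.
- If $k>h$, take $\omega$ to be a multiple of $2\pi/k$ in $[2\pi/h,4\pi/h]\subset(0,1]$. Every factor in the product in (9) equals $1$, so $|x|\ge\exp(-160n/h^2)$.

**Proof of Proposition 4(b).** Set $h=40\sqrt{N/\log N}$ and $\omega_0=(Nh)^{-1/2}$. In the first case, every residual up to step $N$ is at least $\frac4{5e}(Nh)^{-1/2}$, which has the claimed order. In the second case it is at least $\frac{8\pi}{5h}N^{-1/10}$, which is larger for large $N$. ∎

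**Proof of Proposition 5(c).** Set $h=\kappa^{2/3}$ and $\omega_0=2/\kappa$. In both cases $\omega\ge\omega_0$, so $\sin\omega\ge1/\kappa$, and $|x|\ge\exp(-160n/\kappa^{4/3})$. For an arbitrary schedule, take $\omega=2/\kappa$ and $n\le\kappa/2$ in (10). This gives $|x|\ge e^{-2/\kappa-1/4}>\frac12$. ∎

### C.3 Tightness for linear maps

Let $T$ be linear and $N$ large. Put $\ell=\lfloor\sqrt{N/\log N}\rfloor$, and let $m$ be the largest integer with $2^m\ell\le N/2$. Then $m=\frac12\log_2N+O(\log\log N)$. Use the periods $\ell,2\ell,\dots,2^{m-1}\ell$ with $\alpha=\frac12$, and finish with $n=\lfloor N/2\rfloor$ steps forward. The final residual is $p(T)(\phi_0-\phi^*)$, where

$$p(z)=(1-z)z^n\prod_{t<m}\frac{1+z^{2^t\ell}}2=\frac{(1-z)\,z^n\,(1-z^{2^m\ell})}{2^m(1-z^\ell)}.$$

Von Neumann's inequality states that $\|f(U)\|\le\max_{|w|=1}|f(w)|$ for every polynomial $f$ and every linear Hilbert space operator with $\|U\|\le1$. Taking $U=2T-I$, it suffices to bound $|p(z(\omega))|$ for $|\omega|\le\pi/2$.

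If $|\omega|\le\pi/\ell$, then $|1-z^\ell|\ge|\sin(\ell\omega/2)|\ge\ell|\omega|/\pi$, so $|p|\le2\pi/(2^m\ell)\le8\pi/N$. Otherwise $|p|\le\cos^n\omega\le\exp(-n\pi^2/(2\ell^2))\le1/N$. The residual is therefore at most $8\pi R/N$.

## D Linear convergence analysis

**Proof of Proposition 5(a).** For each $i<k$, the error bound gives $d_t\le\kappa\|r(\theta_{t,i})\|+\|\theta_{t,i}-\phi_t\|$. Squaring and summing gives $kd_t^2\le2\kappa^2G_t+2V_t$. Since $V_t\le k^2G_t$ and $\kappa^2\le k^3$,

$$H_t=d_t^2+\tfrac12V_t\le\tfrac52k(k+2)\,G_t.$$

By (8), $H_{t+1}\le H_t-\frac14(k+2)G_t\le(1-\frac1{10k})H_t$. Finally, $H_0\le(2k+1)R^2$. ∎

**Proof of Proposition 5(b).** Condition on $x=\phi_t$. The map $y\mapsto(x+\kappa Ty)/(1+\kappa)$ is a strict contraction of the ball of radius $R$ around $\phi^*$. Let $y$ be its fixed point and put $u=x-y$. Then $u=\kappa\,r(y)$, so

$$d(x)\le\|u\|+\kappa\|r(y)\|=2\|u\|.$$

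Let $v_i=T^ix-y$. The inequality $\|T^ix-Ty\|\le\|v_{i-1}\|$ implies

$$\|v_i\|^2+\tfrac2\kappa\langle u,v_i\rangle\le\|v_{i-1}\|^2.$$

The next period $k$ is geometric on $\{1,2,\dots\}$ with mean $\kappa$, so

$$\mathbb E\|v_{k-1}\|^2=\tfrac1\kappa\|u\|^2+\big(1-\tfrac1\kappa\big)\mathbb E\|v_k\|^2.$$

Setting $i=k$ and taking expectations therefore gives $\mathbb E\|v_k+u\|^2\le2\|u\|^2$. Since $x-T^kx=2u-(v_k+u)$, Minkowski's inequality yields

$$\big(\mathbb E\|x-T^kx\|^2\big)^{1/2}\ge(2-\sqrt2)\|u\|\ge\tfrac12(2-\sqrt2)\,d(x).$$

Inequality (7) holds for each value of $k$. It shows that the round removes, in expectation, at least a fraction $(2-\sqrt2)^2/16>\frac1{47}$ of the squared distance. ∎
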